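# Distribution-Free Regret for Multi-Index Bandits with Sign-Constrained Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-index bandits without a density assumption on the contexts. Each of $K$ arms has a reward in $[0,1]$ whose mean depends on a $d$-dimensional context through $r$ unknown linear indices. The shape constraint prescribes the signs of an arbitrary collection of mixed differences of the reward functions. Coordinate-wise monotonicity and entire monotonicity are two examples.

For i.i.d. contexts from an arbitrary law, with no smoothness assumed, sublinear regret is possible exactly when all differences of orders one and two have prescribed signs. For every such pattern, and fixed $r$ and $K$, we determine the minimax regret up to logarithmic factors. It is governed by the largest number of grid cells on which one admissible function can have a large mixed difference. The same rate holds for adversarial bounded contexts when the indices are bounded and the reward functions are Lipschitz.

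We then prove a sharp variation inequality: a function whose mixed differences are signed up to order $k\ge2$ has bounded $\frac{r-1}{k-1}$-variation. When the constraint is that all differences up to order $k$ are nonnegative, the minimax regret for $T\ge \max\{K,d\}$ is therefore
$$\widetilde\Theta\Big(T^{\frac{r+k-2}{r+2k-3}}+\sqrt{dT}\Big).$$
Our algorithm needs no subspace oracle and no anchor coordinates. It runs in polynomial time when the indices are known and $r$ is fixed.

## 1 Introduction

Index models let a contextual bandit use high-dimensional features without fixing the form of its reward function. Regret bounds for one index are given by Kang et al. (2025), Ma & Cai (2025) and Dey et al. (2026). With several indices, the cost of learning also depends on how they interact.

Anonymous (2026) introduced multi-index bandits and compared two shape constraints. *Coordinate-wise monotonicity* (CM) makes the first differences nonnegative and gives regret $\widetilde\Theta(T^{(r+1)/(r+2)})$. *Entire monotonicity* (EM) makes the mixed differences of every order nonnegative and gives $\widetilde\Theta(T^{2/3})$. Both upper bounds require i.i.d. contexts with a bounded projected density. Unknown indices also require anchor coordinates and an assumed subspace estimator.

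Many natural models lie between CM and EM. Complementary factors give a monotone supermodular reward (Topkis, 1998), and substitutable factors give a monotone submodular one (Bach, 2019). These assumptions concern pairs of indices only. The density assumption is also restrictive, since it excludes discrete features and contexts confined to a surface. We therefore ask:

> *Which sign constraints make multi-index bandits learnable under every context distribution, and what is the optimal regret under each of them?*

The closest statistical results use lattice designs or bounded densities. Gao & Wellner (2007) and Han et al. (2019) treat CM functions. Blei et al. (2007), Gao (2013) and Fang et al. (2021) treat EM functions, and Hütter et al. (2020) treat supermodularity in two variables. The intermediate orders appear in copula theory (Arias-García et al., 2017). Foster & Rakhlin (2020) convert distribution-free entropy bounds into regret bounds, but we know of no such entropy bounds for these orders.

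### 1.1 Our contributions

**Every sign pattern.** Suppose all first and second differences are signed. We reduce the minimax regret to a deterministic extremal problem about a single function on a grid. The upper and lower bounds match in $T$ and $d$ up to logarithms, for fixed $r$ and $K$ (Theorems 3.1 and 3.3). For all other patterns, regret is linear in the absence of smoothness.

**A sharp variation inequality.** When all differences up to order $k\ge2$ are signed, the top-order differences are $q$-summable on every grid, with $q=(r-1)/(k-1)$ (Theorem 4.1). This exponent cannot be improved for nonnegative signs. It gives the optimal distribution-free regret at every order between CM and EM.

**One algorithm.** `SP-MIB` attains all our upper bounds. For EM rewards it has regret $\widetilde O(K^{5/6}T^{2/3}+K\sqrt{dT})$, without the density, anchor or oracle assumptions of Anonymous (2026). Contexts may be adversarial if the rewards are Lipschitz.

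**The role of the signs.** The distribution-free exponent is $2/3$ only when every interaction is signed. We compute the exponent of every pattern with $r\le4$. Mixing complements and substitutes can make learning strictly easier.

## 2 Problem formulation and preliminaries

Let $d\ge r\ge2$, $K\ge2$ and $T\ge\max\{K,d\}$. In round $t$ the learner sees $X_t\in\mathbb R^d$, plays $a_t\in[K]$, and receives $Y_t\in[0,1]$ with conditional mean $g_{a_t}(LX_t)$. The matrix $L\in\mathbb R^{r\times d}$ and the measurable links $g_a:\mathbb R^r\to[0,1]$ are unknown. The regret is
$$R_T=\sum_{t=1}^T\Big\{\max_a g_a(LX_t)-g_{a_t}(LX_t)\Big\}.$$

**Sign patterns.** For $S\subseteq[r]$, a mixed difference $\Delta_Sf$ is obtained by taking an upper-minus-lower increment once in each coordinate of $S$, with the other coordinates fixed. A *pattern* $\sigma$ assigns $\sigma_S\in\{+1,-1,0\}$ to each nonempty $S$. A function *obeys* $\sigma$ if $\sigma_S\Delta_Sf\ge0$ for all $S$ and all increments. We assume that every link obeys $\sigma$.

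A set $S$ is *signed* if $\sigma_S\ne0$. A pattern has *order $k$* if all nonempty sets of size at most $k$ are signed. It has *pure order $k$* if these are the only signed sets. CM and EM are the positive patterns of pure orders $1$ and $r$.

**Contexts.** We consider two models.

- *Model S.* The contexts are i.i.d. from an arbitrary unknown law. The matrix $L$ is arbitrary, and the links may be discontinuous.
- *Model A.* An adaptive adversary chooses $X_t\in[-1,1]^d$. The entries of $L$ lie in $[-1,1]$, and the links are $R$-Lipschitz for a known $R\ge1$.

In each model, $\mathfrak R_T(\sigma)$ denotes the minimax expected regret.

**The cell count.** On an integer grid, put $D_if(z)=f(z+e_i)-f(z)$ and $D_S=\prod_{i\in S}D_i$. Unit cells are indexed by their lower corners $b$.

**Definition 2.1.** *Let $V_\sigma(\epsilon)$ be the supremum of*
$$\#\{b:\ |D_Uf(b)|\ge\epsilon\}$$
*over nonempty $U\subseteq[r]$, finite grids $\prod_{i\in U}\{0,\dots,m_i\}$, and $[0,1]$-valued functions $f$ on the grid that obey $\sigma$ on subsets of $U$. Set*
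$$\epsilon_\sigma(n)=\sup\{\epsilon\in(0,1]:\ V_\sigma(\epsilon)\ge n\epsilon^2\}.$$

A linear function of one variable shows that $V_\sigma(\epsilon)\ge\lfloor1/\epsilon\rfloor$. Hence $\epsilon_\sigma(n)\ge n^{-1/2}$ for $n\ge1$. If $V_\sigma(\epsilon)\asymp\epsilon^{-q}$ on $(0,1]$, then $\epsilon_\sigma(n)\asymp n^{-1/(q+2)}$.

**Notation.** The constants $c,C>0$, and those in $\asymp$, depend only on $r$. The notation $\widetilde O$ hides a factor $C\log^C(2dRT)$, with $R=1$ in Model S.

## 3 Multi-Index Bandits with an Arbitrary Sign Pattern

### 3.1 Algorithm SP-MIB

Let $m=2^J$. A *quantizer* is a map $\rho:\mathbb R^d\to\{0,\dots,m-1\}^r$. Lemma B.2 constructs a finite family $\mathcal M$ of quantizers, one of which tracks the unknown indices.

Each *shape* $\mathbf j\in\{0,\dots,J\}^r$ partitions the grid into dyadic boxes, with $2^{j_i}$ equal pieces along coordinate $i$. There are $\Lambda=(J+1)^r$ shapes, so every point lies in $\Lambda$ boxes. We use predictors
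$$p_a(x)=\sum_{B\ni\rho(x)}\theta_{a,B}.$$

The algorithm combines the aggregating forecaster of Vovk (2001) with inverse-gap weighting (Abe & Long, 1999; Foster & Rakhlin, 2020). Exponential weights were used for univariate isotonic regression by Kotłowski et al. (2016), and with Laplace priors for sparse regression by Dalalyan et al. (2018).

---

**Algorithm 1** `SP-MIB` (Sign-Pattern Multi-Index Bandits)

**Input:** $\epsilon=\min\{1,2\epsilon_\sigma(T/K)\}$ and $\gamma=\sqrt{KT/(T\epsilon^2+Kd)}$. Replace $d$ by $r$ in $\gamma$ if $L$ is known.

**Epochs.** In Model A, use one epoch. In Model S, play arm 1 in round 1 and start a new epoch after rounds $1,2,4,\dots$.

**Prior.** At the start of an epoch, construct $\mathcal M$. Let $\pi$ make $\rho$ uniform on $\mathcal M$ and, independently, give each $\theta_{a,B}$ the density $e^{-|\theta|/\epsilon}/(2\epsilon)$.

**for** each round $t$ of the epoch **do**

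1. For each arm compute $G_a(y)=-\frac12\log\mathbb E_\pi e^{-2(p_a(X_t)-y)^2}$ at $y=0,1$. Let $\hat y_t(a)$ be $(1+G_a(0)-G_a(1))/2$, clipped to $[0,1]$.
2. Choose $\hat a\in\arg\max_a\hat y_t(a)$. Play each $a\ne\hat a$ with probability $1/(K+\gamma[\hat y_t(\hat a)-\hat y_t(a)])$, and otherwise play $\hat a$.
3. Multiply $\pi$ by $e^{-2(p_{a_t}(X_t)-Y_t)^2}$ and renormalize.

---

### 3.2 Regret upper bound

**Theorem 3.1 (SP-MIB regret).** *Let $\sigma$ have order $2$. In Models S and A, Algorithm 1 satisfies*
$$\mathbb E[R_T]\le\widetilde O\Big(\sqrt K\,T\,\epsilon_\sigma(T/K)+K\sqrt{dT}\Big).$$
*If $L$ is known, the second term can be dropped. In that case, given $\epsilon$ and for fixed $r$, a randomized polynomial-time implementation has the same guarantee.*

The coefficients of a link in the dyadic boxes are mixed differences. At most $V_\sigma(\epsilon)$ of each shape have size $\epsilon$ or more. Discarding the others changes the link by at most $\Lambda\epsilon$ *at every grid point*, which is why no density is needed. The proof is in Appendix B.

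**Remark 3.2 (Unknown signs).** The algorithm uses $\sigma$ only through the number $\epsilon$. The proof allows unknown patterns that differ between arms, provided each has order $2$ and satisfies $KV_\sigma(\epsilon)\le CT\epsilon^2$. The bound then holds with $\epsilon$ in place of $\epsilon_\sigma(T/K)$.

### 3.3 Lower bound

**Theorem 3.3 (Lower bound).** *Let $\sigma$ have order $2$. In Model S, and in Model A for every $R\ge1$,*
$$\mathfrak R_T(\sigma)\ge c\Big(T\,\epsilon_\sigma(T/K)+\sqrt{dT}\Big).$$
*The first term remains when $L$ is known. If some singleton or pair is unsigned, then $\mathfrak R_T(\sigma)\ge cT$ in Model S.*

**Construction.** Take one function with many cells of large top-order difference, and interpolate it multilinearly. At the centre of such a cell, all sign constraints hold with slack at once. We can therefore raise the value at any chosen set of centres. The contexts are these centres, and at each of them one hidden arm is raised. Appendix C gives the details.

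## 4 Between Coordinate-wise and Entire Monotonicity

### 4.1 A variation inequality

**Theorem 4.1 (Variation inequality).** *Let $2\le k\le r$ and $q=(r-1)/(k-1)$. Let $f$ map a finite $r$-dimensional grid to $[0,1]$ and obey a pattern of order $k$. Then*
$$\Big(\sum_b|D_{[r]}f(b)|^q\Big)^{1/q}\le2^{r-k}.$$

The bound does not depend on the grid. For $k=r$ it says that an EM function generates a measure of mass at most one. For $k<r$ the total absolute mass can be unbounded, yet the $q$-variation stays finite. For $k=1$ no finite exponent works.

The proof sums the differences along each line in one coordinate direction. Every line sum is dominated by probability weights on any $k-1$ of the other $r-1$ coordinates. An inequality of Loomis–Whitney type (Finner, 1992) combines these bounds.

Call a pattern of pure order $k$ *coherent* if there are $\eta,s_1,\dots,s_r\in\{\pm1\}$ with
$$\sigma_S=\eta\prod_{i\in S}s_i\qquad\text{whenever }|S|=k.$$
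This holds if the signs depend only on $|S|$, as for monotone supermodular or submodular functions. It is automatic for $k=r$. It is also automatic for $k=r-1$: take $s_i=\sigma_{[r]\setminus\{i\}}$ and $\eta=\prod_is_i$.

**Theorem 4.2 (Cell count).** *Let $2\le k\le r$, $q=(r-1)/(k-1)$ and $0<\epsilon\le1$. Every pattern of order $k$ has $V_\sigma(\epsilon)\le C\epsilon^{-q}$. Every coherent pattern of pure order $k$ has $V_\sigma(\epsilon)\asymp\epsilon^{-q}$.*

Both theorems are proved in Appendix A.

### 4.2 Minimax regret

Substituting Theorem 4.2 into Theorems 3.1 and 3.3 gives the following rates.

**Corollary 4.3 (Regret at order $k$).** *Let $\sigma$ be coherent of pure order $k\ge2$, and put $\alpha=(k-1)/(r+2k-3)$. In both models,*
$$c\big(K^{\alpha}T^{1-\alpha}+\sqrt{dT}\big)\le\mathfrak R_T(\sigma)\le\widetilde O\big(K^{1/2+\alpha}T^{1-\alpha}+K\sqrt{dT}\big).$$
*The upper bound holds for every pattern of order $k$.*

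| Constraint | Exponent of $T$ in Model S |
|---|---|
| Coordinate-wise monotone | $1$ |
| Monotone and supermodular, or monotone and submodular | $r/(r+1)$ |
| Nonnegative differences up to order $k$ | $(r+k-2)/(r+2k-3)$ |
| Entirely monotone | $2/3$ |

Along this hierarchy, the exponent stays away from one as $r$ grows exactly when $k$ is at least a fixed fraction of $r$. It is at most $3/4$ once $k\ge(r+1)/2$.

**Corollary 4.4 (When the exponent is $2/3$).** *Fix $K$ and $d$. In Model S, $\mathfrak R_T(\sigma)=\widetilde O(T^{2/3})$ if and only if every nonempty set is signed.*

*Proof.* Sufficiency is the case $k=r$. Otherwise let $s$ be the size of a smallest unsigned set. If $s\le2$, regret is linear. If $s\ge3$, the pattern restricted to that set has pure order $s-1$ and is coherent. So $V_\sigma(\epsilon)\ge c\epsilon^{-(s-1)/(s-2)}$, and the regret is at least $cT^{(2s-3)/(3s-5)}$. This exponent exceeds $2/3$. □

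The cell count also controls distribution-free capacity. Recall that points $z_1,\dots,z_n$ are *$\delta$-shattered* if there are levels $u_i$ such that every choice of signs $\xi_i\in\{\pm1\}$ admits a function in the class with $\xi_i(g(z_i)-u_i)\ge\delta$ for all $i$.

**Proposition 4.5 (Fat-shattering dimension).** *For a coherent pattern of pure order $k\ge2$ and $0<\delta\le2^{-r}$, the largest $\delta$-shattered set has size between $c\delta^{-q}$ and $C\delta^{-q}\log^C(1/\delta)$, where $q=(r-1)/(k-1)$.*

The proof is in Appendix C.3.

### 4.3 Mixing complements and substitutes

The results above give explicit exponents for all patterns with $r\le3$. The next proposition completes the case $r=4$. Its proof is in Appendix A.4.

**Proposition 4.6 (Four indices).** *Let $r=4$. Suppose $\sigma$ has order $2$ and some triple is unsigned. If $\sigma$ is coherent of pure order $2$, then $V_\sigma(\epsilon)\asymp\epsilon^{-3}$. Otherwise $V_\sigma(\epsilon)\asymp\epsilon^{-2}$.*

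For example, four pairwise complements give the exponent $4/5$. Turning one pair into substitutes lowers it to $3/4$. Thus coherence cannot be omitted from the lower bound in Corollary 4.3.

## 5 Conclusion and Future Work

Signs on first and second differences are exactly what distribution-free learning requires in Model S. Once they are present, the cell count determines the regret up to logarithms for fixed $r$ and $K$.

Three questions remain open. We have not evaluated the cell count for every pattern with $r\ge5$. Our bounds differ by $\sqrt K$ in the nonparametric term and by $K$ in the index term. Finally, for unknown $L$ the algorithm uses a number of quantizers exponential in $d$.

## A Structure of Sign-Constrained Functions

### A.1 Elementary facts

**(F1)** Fixing coordinates, or composing each coordinate with a nondecreasing map, preserves the sign constraints. A function of $z_U$ that obeys $\sigma$ on subsets of $U$ obeys all of $\sigma$, since its other differences vanish.

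**(F2)** Mixed differences add under subdivision. On a grid it therefore suffices to check unit differences. Multilinear interpolation preserves the pattern: inside a cell, $\partial_S$ of the interpolant is a convex combination of the cell's unit $S$-differences. Clipping the coordinates extends the interpolant to $\mathbb R^r$.

**(F3)** Suppose $f$ takes values in $[0,1]$ and every nonempty subset of $S$ is signed. With the other coordinates fixed,
$$\sum_{z_S}|D_Sf(z)|\le1.$$
Indeed, the sum is the absolute $S$-difference over the whole range. That difference is obtained by subtracting two $(S\setminus\{i\})$-differences of the same sign. Induction, starting from $0\le f\le1$, gives the bound.

**(F4)** Reflecting coordinate $i$ flips $\sigma_S$ for $S\ni i$. Replacing $f$ by $1-f$ flips all signs. Neither operation changes the cell count.

**Lemma A.1 (Domination).**

*(i) Let a $[0,1]$-valued grid function $f$ obey a pattern of order $k\ge2$, and let $|A|=k-1$. There are weights $\mu_A(z_A)\ge0$ of total mass at most one with $|D_Af(z)|\le\mu_A(z_A)$ for all $z$.*

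*(ii) Let $g:\mathbb R^r\to[0,1]$ obey a pattern of order $2$. There are nondecreasing $\phi_i:\mathbb R\to\mathbb R$, each with total increase at most one, such that*
$$|g(z)-g(z')|\le\sum_i|\phi_i(z_i)-\phi_i(z_i')|.$$

*Proof.* (i) For $j\notin A$, the function $|D_Af|=\sigma_AD_Af$ is monotone in $z_j$, with direction $\sigma_A\sigma_{A\cup\{j\}}$. This direction does not depend on $z$. Hence a single vertex $v$ of the remaining coordinates maximizes $|D_Af(z_A,\cdot)|$ for every $z_A$. Set $\mu_A(z_A)=|D_Af(z_A,v)|$ and apply (F3).

(ii) Fix $i$, and for $j\ne i$ put $z^N_j=N\sigma_{\{i\}}\sigma_{\{i,j\}}$. For $u<v$, the increment $|g(v,z^N)-g(u,z^N)|$ in coordinate $i$ is nondecreasing in $N$. Its limit dominates the same increment at any position of the other coordinates. The limit is at most one and is additive over adjacent intervals, so it has the form $\phi_i(v)-\phi_i(u)$. Now move from $z$ to $z'$ one coordinate at a time. □

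### A.2 Proof of Theorem 4.1

Write $b=(b',b_r)$ and define the line sum
$$\lambda(b')=\sum_{b_r}|D_{[r]}f(b',b_r)|.$$
Fix $A\subseteq[r-1]$ with $|A|=k-1$, and write $e_E=\sum_{i\in E}e_i$. Expanding the differences in the other $r-k$ coordinates gives
$$|D_{[r]}f(b)|\le\sum_{E\subseteq[r-1]\setminus A}|D_rD_Af(b+e_E)|.$$

The set $A\cup\{r\}$ is signed. For each $E$, the sum over $b_r$ therefore telescopes to the absolute difference of two values of $D_Af$. These values have the same sign, and both have absolute value at most $\mu_A(b_A)$. Thus
$$2^{k-r}\lambda(b')\le\mu_A(b_A)\qquad\text{for every such }A.\tag{1}$$

Each coordinate of $[r-1]$ belongs to $p=\binom{r-2}{k-2}$ of these sets. Their total number is $\binom{r-1}{k-1}=pq$. Taking the product of the $1/p$-th powers of (1) yields
$$\big(2^{k-r}\lambda(b')\big)^q\le\prod_A\mu_A(b_A)^{1/p}.$$

Finner's inequality states that, for nonnegative functions indexed by sets that cover each coordinate exactly $p$ times,
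$$\sum_{b'}\prod_A\mu_A(b_A)^{1/p}\le\prod_A\Big(\sum_{b_A}\mu_A(b_A)\Big)^{1/p}.$$
The right side is at most one. Finally, $q\ge1$ gives $\sum_{b_r}|D_{[r]}f(b',b_r)|^q\le\lambda(b')^q$. Summing over $b'$ proves the theorem. □

### A.3 Proof of Theorem 4.2

**Upper bound.** If $|U|\le k$, then (F3) bounds the count by $1/\epsilon$. If $|U|>k$, Theorem 4.1 in dimension $|U|$ bounds it by
$$(2^{|U|-k}/\epsilon)^{(|U|-1)/(k-1)}\le C\epsilon^{-q}.$$

**Lower bound.** By coherence and (F4), assume $\sigma_S=+1$ whenever $|S|=k$. Work on $\{0,\dots,m\}^r$ and write $|z|=\sum_iz_i$. Some integer $s$ satisfies $|b|=s$ for at least $m^{r-1}/r$ cells.

Let $\nabla$ be the forward difference on the nonnegative integers. Define $\varphi$ by
$$\nabla^k\varphi(t)=\mathbf 1\{t=s\},\qquad\nabla^j\varphi(0)=0\quad(0\le j<k).$$
Repeated summation gives $0\le\nabla^j\varphi(t)\le(rm)^{k-1-j}$ for $t\le rm$ and $j<k$. Put $h(z)=\varphi(|z|)/(rm)^{k-1}$. Then:

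- $D_Sh\ge0$ for $|S|=k$;
- $0\le m^{|S|}D_Sh\le1$ for $|S|<k$;
- $|D_{[r]}h(b)|=(rm)^{-(k-1)}$ whenever $|b|=s$.

It remains to fix the signs below order $k$. Let $H_k=0$ and $H_j=1+2^rH_{j+1}$ for $j<k$, and set
$$P(z)=\sum_{1\le|S|<k}\sigma_SH_{|S|}\prod_{i\in S}\frac{z_i}{m}.$$
For $|S|=j$ with $1\le j<k$,
$$\sigma_Sm^jD_S(h+P)\ge H_j-2^rH_{j+1}-1=0.$$
Differences of $P$ of order at least $k$ vanish. So $h+P$ obeys $\sigma$, and $|h+P|\le C$.

An increasing affine rescaling into $[0,1]$ shows that $V_\sigma(cm^{-(k-1)})\ge m^{r-1}/r$ for every $m\ge1$. Since $V_\sigma$ is nonincreasing and at least one on $(0,1]$, the claim follows. □

### A.4 Proof of Proposition 4.6

The coherent pure case is Theorem 4.2. In the remaining cases, restriction to an unsigned triple gives $V_\sigma(\epsilon)\ge c\epsilon^{-2}$. Sets $U$ of size at most three contribute at most $C\epsilon^{-2}$. It therefore suffices to prove $\sum_bc_b^2\le C$, where $c_b=D_{[4]}f(b)$.

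**The full set is signed.** The sum of $|c_b|$ telescopes and is at most $8$.

**A triple is signed.** Say it is $\{1,2,3\}$. By (F3), $\sum_{b_1,b_2,b_3}|c_b|\le2$ for each $b_4$. By Lemma A.1(i), $|c_b|\le8\mu_{\{4\}}(b_4)$. Hence $\sum_bc_b^2\le16$.

**The pair signs are not coherent.** Reflect coordinates so that $\sigma_{12}=\sigma_{13}=\sigma_{14}=1$. If the other three pair signs agreed, the pair signs would be coherent. After relabelling, we may therefore assume $\sigma_{12}\sigma_{34}=-\sigma_{13}\sigma_{24}$.

Let $F$ be the multilinear interpolant, with subscripts denoting derivatives. We use the classical divergence form of a Hessian minor:
$$F_{12}F_{34}-F_{13}F_{24}=\partial_2(F_1F_{34})-\partial_3(F_1F_{24}).$$
The product $F_1F_{34}$ is continuous and piecewise smooth in $z_2$, and $F_1F_{24}$ is so in $z_3$. Integration over the whole box thus leaves four boundary terms.

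Each boundary term has absolute value at most one. Indeed, $|F_1|$ is dominated by a function of $z_1$ with integral at most one, and (F3) bounds the remaining double integral. The two products on the left have opposite signs, so $\int|F_{12}F_{34}|\le4$.

On cell $b$, the derivative $F_{12}$ depends only on $(z_3,z_4)$. Its mean absolute value is the average of four absolute pair differences, and hence is at least $|c_b|/4$. Likewise $F_{34}$ depends only on $(z_1,z_2)$ and has mean absolute value at least $|c_b|/4$. Therefore $\sum_bc_b^2\le64$. □

## B Details of the Regret Upper Bound

### B.1 A sparse expansion

We use the hierarchical expansion familiar from sparse grids (Bungartz & Griebel, 2004).

**Lemma B.1.** *Let $f:\{0,\dots,2^J-1\}^r\to[0,1]$ obey $\sigma$, and let $0<\epsilon\le1$. There are coefficients with $|c_B|\le2^r$ such that $f(z)=\sum_{B\ni z}c_B$ and*
$$\#\{B:|c_B|\ge\epsilon\}\le\Lambda V_\sigma(\epsilon),\qquad\sum_{|c_B|\ge\epsilon}|c_B|\le C\Lambda\,\epsilon V_\sigma(\epsilon)\log(2/\epsilon).$$

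*Proof.* Put $[u]_j=2^{J-j}\lfloor u/2^{J-j}\rfloor$. In one variable,
$$h(u)=h(0)+\sum_{j=1}^J\big\{h([u]_j)-h([u]_{j-1})\big\}.$$
Apply this identity in every coordinate. The term of shape $\mathbf j$ is constant on boxes of that shape. Its value is the mixed difference over the intervals from $[z_i]_{j_i-1}$ to $[z_i]_{j_i}$, for $i\in U=\{i:j_i>0\}$, with the other coordinates equal to zero.

Fix $\mathbf j\ne0$. A coefficient vanishes if one of its intervals is degenerate. In each coordinate, the nondegenerate intervals have disjoint interiors. The nonzero coefficients are therefore differences on distinct unit cells of the grid formed by their endpoints.

Suppose $N_i$ of them have absolute value at least $2^i\epsilon$. Subdivide one coordinate by a factor $2^i$ and interpolate linearly. This produces $2^iN_i$ cells with difference at least $\epsilon$ in absolute value. By (F2), $N_i\le2^{-i}V_\sigma(\epsilon)$.

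Taking $i=0$ gives the count for this shape. Summing $2^{i+1}\epsilon N_i$ over $0\le i\le\log_2(2^r/\epsilon)$ gives the sum. Shape $0$ has a single coefficient, of size at most $1\le2\epsilon V_\sigma(\epsilon)$. Add over the $\Lambda$ shapes. □

### B.2 Quantizing the unknown indices

**Lemma B.2.** *Let $\sigma$ have order $2$. The learner can construct a family $\mathcal M$ such that, for every instance, some $\rho\in\mathcal M$ and some $[0,1]$-valued grid functions $f_a$ obeying $\sigma$ have the following properties.*

*(A) In Model A, $m\le2RdT$, $\log|\mathcal M|\le rd\log(2m+1)$, and*
$$|g_a(Lx)-f_a(\rho(x))|\le3\sqrt r/T\qquad\text{for all }a\text{ and }x\in[-1,1]^d.$$

*(S) In Model S, the construction uses $n$ past contexts, $m\le2n$, and $\log|\mathcal M|\le2rd\log n$. For a fresh context $X$,*
$$\mathbb E\max_a|g_a(LX)-f_a(\rho(X))|\le CKd\log(2n)/n.$$
*Here $\rho$ and $f_a$ depend on the past contexts, and the expectation includes them.*

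*If $L$ is known, one quantizer suffices, and $d$ can be replaced by $r$ in (S).*

*Proof.* (A) Take a power of two $m\in[RdT,2RdT)$. For every matrix $L'$ with entries in $m^{-1}\mathbb Z\cap[-1,1]$, quantize $L'x$ by dividing $[-d,d]$ into $m$ equal intervals.

Choose $L'$ nearest to $L$, and put $f_a(b)=g_a(-d\mathbf 1+2db/m)$. This obeys $\sigma$ by (F1). Each coordinate is displaced by at most $3d/m$, which gives the error bound. For known $L$, use $L'=L$.

(S) Take a power of two $m\in(n,2n]$. For $w\in\mathbb R^d$ define the rank
$$\rho_w(x)=\#\{j\le n:\langle w,X_j\rangle\le\langle w,x\rangle\}.$$
Call two vectors equivalent if they give the same signs, including zeros, to all $\langle w,X_i-X_j\rangle$. A collection of $N$ linear forms on $\mathbb R^d$ has at most $\sum_{i\le d}2^i\binom Ni\le(2N+1)^d$ sign vectors. So there are at most $n^{2d}$ classes. Select one representative of each, and let $\mathcal M$ contain all $r$-tuples of their rank maps.

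Let $w$ be row $i$ of $L$, with representative $w'$. Sort the values $\langle w,X_j\rangle$ as $v^i_1\le\dots\le v^i_n$, and clip all subscripts to $[1,n]$. Take $\rho_i=\rho_{w'}$ and
$$f_a(b)=g_a(v^1_{b_1},\dots,v^r_{b_r}).$$
These functions obey $\sigma$ by (F1).

The map $\tilde z_i(x)=v^i_{\rho_i(x)}$ is a nondecreasing function of $\langle w',x\rangle$. It equals $\langle w,x\rangle$ at every sample point. Let $\phi_i$ be given by Lemma A.1(ii) for $g_a$. For each $\tau$, the sets
$$\{x:\phi_i(\langle w,x\rangle)>\tau\}\quad\text{and}\quad\{x:\phi_i(\tilde z_i(x))>\tau\}$$
are halfspaces, possibly trivial, that agree on the sample.

We use the following form of the $\epsilon$-net theorem (Blumer et al., 1989). In a class of VC dimension $D$, the supremum of the probabilities of sets missed by $n$ i.i.d. points has expectation at most $CD\log(2n)/n$. Symmetric differences of halfspaces have VC dimension $O(d)$.

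Integrating over $\tau$, whose relevant range has length at most one, gives
$$\mathbb E|\phi_i(\langle w,X\rangle)-\phi_i(\tilde z_i(X))|\le Cd\log(2n)/n.$$
Sum over coordinates and arms. For known $L$, apply this argument to the contexts $LX_t\in\mathbb R^r$ with $w'=w=e_i$. □

### B.3 Prediction error

**Lemma B.3.** *Consider an epoch of $n$ rounds, and write $\mu_t(a)=g_a(LX_t)$. Fix $\rho\in\mathcal M$ and $[0,1]$-valued grid functions $f_a$ obeying $\sigma$ before the epoch starts. Then*
$$\begin{aligned}\mathbb E\sum_t(\hat y_t(a_t)-\mu_t(a_t))^2\le{}&2\,\mathbb E\sum_t\max_a\big(\mu_t(a)-f_a(\rho(X_t))\big)^2+4n\Lambda^2\epsilon^2\\&+CK\Lambda V_\sigma(\epsilon)\log(2/\epsilon)+\tfrac12\log|\mathcal M|.\end{aligned}$$

*Proof.* **The one-round inequality.** We first recall why Vovk's prediction satisfies $(\hat y-y)^2\le G(y)$ for all $y\in[0,1]$, with the arm index omitted. The function
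$$h(y)=\mathbb E_\pi\exp\{2(\hat y-y)^2-2(p-y)^2\}$$
is convex. Hoeffding's lemma for a Bernoulli variable with mean $\hat y$ gives $(1-\hat y)h(0)+\hat yh(1)\le1$.

If $y_0$ is the unclipped prediction, then $h(0)/h(1)=e^{4(\hat y-y_0)}$. Thus either the endpoint values agree, or the larger one has weight one in the preceding inequality. Both are at most one, so $h\le1$ on $[0,1]$.

**Comparison with a shifted prior.** Let $\pi_0$ be the prior. The normalizing constants telescope. With the variational formula for relative entropy, this gives, for any distribution $\pi'$,
$$\sum_t(\hat y_t(a_t)-Y_t)^2\le\mathbb E_{\pi'}\sum_t(p_{a_t}(X_t)-Y_t)^2+\tfrac12\mathrm{KL}(\pi'\|\pi_0).\tag{2}$$

Expand each $f_a$ by Lemma B.1, and let $\theta^*$ keep the coefficients of absolute value at least $\epsilon$. The resulting predictor $p^*_a$ is within $\Lambda\epsilon$ of $f_a\circ\rho$ everywhere.

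Let $\pi'$ fix the quantizer at $\rho$ and shift the Laplace prior by $\theta^*$. The triangle inequality in the Laplace density gives
$$\mathrm{KL}(\pi'\|\pi_0)\le\log|\mathcal M|+\|\theta^*\|_1/\epsilon\le\log|\mathcal M|+CK\Lambda V_\sigma(\epsilon)\log(2/\epsilon).$$
Each prediction contains $\Lambda$ independent coefficients of variance $2\epsilon^2$. Hence
$$\mathbb E_{\pi'}(p_a(x)-y)^2=(p_a^*(x)-y)^2+2\Lambda\epsilon^2.$$

Take expectations in (2). Both $\hat y_t(a_t)$ and $p^*_{a_t}(X_t)$ are determined before $Y_t$, so the conditional variance of $Y_t$ cancels. Finally, use
$$(p_a^*(X_t)-\mu_t(a))^2\le2\big(f_a(\rho(X_t))-\mu_t(a)\big)^2+2\Lambda^2\epsilon^2.\qquad\square$$

### B.4 Proof of Theorem 3.1

If $2\epsilon_\sigma(T/K)>1$, the bound follows from $R_T\le T$. Otherwise $\epsilon>\epsilon_\sigma(T/K)$, so $KV_\sigma(\epsilon)<T\epsilon^2$. Also $\epsilon\ge\sqrt{K/T}$.

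Apply Lemmas B.2 and B.3 in each epoch. In Model S, an epoch built from $n$ contexts has at most $n$ rounds, and its squared quantization errors are bounded by the absolute errors. There are $O(\log T)$ epochs. In both models, the total expected squared prediction error is therefore
$$W=\widetilde O(T\epsilon^2+Kd).$$

Foster & Rakhlin (2020) show that the action probabilities $\nu$ of Step 2 satisfy, for all $\mu,\hat y\in[0,1]^K$,
$$\sum_a\nu(a)\big(\max_b\mu(b)-\mu(a)\big)\le\frac{2K}{\gamma}+\frac\gamma4\sum_a\nu(a)(\hat y(a)-\mu(a))^2.$$
Summing over rounds gives
$$\mathbb E[R_T]\le1+\frac{2KT}\gamma+\frac{\gamma W}4=\widetilde O\big(\sqrt K\,T\epsilon+K\sqrt{dT}\big).$$
For known $L$, the last term becomes $K\sqrt{rT}$. It is absorbed because $\epsilon\ge\sqrt{K/T}$.

**Computation.** For known $L$ there is one quantizer. Coefficients of unvisited boxes integrate out. Each $G_a(y)$ is then computed from two log-concave integrals in at most $K\Lambda T$ variables.

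By Jensen's inequality, these integrals against the prior are at least $e^{-2T(1+2\Lambda)}$. The Laplace tails therefore allow truncation to a box of polynomial size. On that box the log-integrands have polynomially bounded Lipschitz constants.

Such integrals can be approximated in randomized polynomial time, to relative error $1/T$ with failure probability $1/(KT^2)$ (Applegate & Kannan, 1991; Lovász & Vempala, 2006). On success, the predictions change by $O(1/T)$. Lemma B.3 holds however the arms are selected, so $W$ increases by only $O(1)$. □

## C Details of the Lower Bounds

### C.1 From large differences to independent perturbations

**Lemma C.1.** *Suppose $V_\sigma(\epsilon)\ge N$, where $0<\epsilon\le1$. There are points $z_1,\dots,z_N\in[0,1]^r$ and levels $u_i\in[0,1]$ with the following property. For every $\xi\in[-1,1]^N$, some $F_\xi:\mathbb R^r\to[-1,2]$ obeys $\sigma$ and satisfies*
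$$F_\xi(z_i)=u_i+2^{-r}\epsilon\xi_i\qquad\text{for all }i.$$
*If $\sigma$ has order $2$, each $F_\xi$ can be taken $[0,1]$-valued and $4\sqrt r$-Lipschitz.*

*Proof.* Take $U$, $f$ and $N$ cells as in Definition 2.1. Let $F$ be the multilinear interpolant, restricted to the half-integer grid. Let $z_i$ be the centres of the selected cells, and put $u_i=F(z_i)$.

Consider a signed set $S\subseteq U$ and an elementary $S$-face of the finer grid with $z_i$ as a vertex. The difference of $F$ on this face is $2^{-|S|}$ times the average of the $2^{|U|-|S|}$ parallel $S$-differences of the original cell $b$. Those differences have one sign, and their alternating sum is $D_Uf(b)$. The difference on the small face therefore has absolute value at least
$$2^{-|U|}|D_Uf(b)|\ge2^{-r}\epsilon.$$

Every elementary face contains at most one cell centre. Adding $2^{-r}\epsilon\xi_i$ at each $z_i$ thus preserves every sign. Place the grid in the unit cube by an increasing map in each coordinate, and extend using (F1) and (F2).

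Now suppose $\sigma$ has order $2$. By monotonicity, each changed value lies between two unchanged neighbours, and hence in $[0,1]$.

For the Lipschitz bound we choose the placement. Fix a coordinate with $M$ elementary intervals. Let $\mu_j$ be the largest absolute increment of $F$ across interval $j$. Lemma A.1(i) gives $\sum_j\mu_j\le1$. Assign length $(\mu_j+1/M)/2$ to that interval. This placement does not depend on $\xi$. The perturbation at most doubles any increment, so every partial derivative of the interpolant has absolute value at most $4$. □

### C.2 Proof of Theorem 3.3

We use the testing argument of Auer et al. (2002), one context at a time.

**Lemma C.2.** *Let the contexts be uniform on $N$ points, and let $2\le K'\le K$. Suppose that for each $\omega\in[K']^N$ there is a Bernoulli instance in which arm $a$ has mean $v_i+\delta\mathbf 1\{\omega_i=a\}\in[1/4,3/4]$ at context $i$. If $T\delta^2\le NK'/50$, then every policy has expected regret at least $T\delta/4$ on one of these instances.*

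*Proof.* Draw $\omega$ uniformly. Fix a round $t$, a context $i$, and all labels except $\omega_i$. Let $P_a$ be the law of the earlier history when $\omega_i=a$. Let $P_0$ be its law when no arm is raised at context $i$.

Each pull of arm $a$ at that context contributes at most $16\delta^2/3$ to $\mathrm{KL}(P_0\|P_a)$. Hence
$$\sum_{a\le K'}\mathrm{KL}(P_0\|P_a)\le\frac{16T\delta^2}{3N}.$$
By Pinsker's inequality and Cauchy–Schwarz, the average probability of playing $\omega_i$, given context $i$ in round $t$, is at most
$$\frac1{K'}+\sqrt{\frac{8T\delta^2}{3NK'}}\le\frac34.$$
Every other choice costs $\delta$. Average over contexts and sum over rounds. □

**The cost of learning the links.** Choose $\epsilon\in[\epsilon_\sigma(T/K)/2,1]$ with $V_\sigma(\epsilon)\ge T\epsilon^2/K$. Apply Lemma C.1 with $N=\lceil T\epsilon^2/K\rceil$. Take $L=[I_r\mid0]$ and contexts uniform on the points $(z_i,0)$.

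For $\omega\in[K]^N$, put $\xi^a_i=\mathbf 1\{\omega_i=a\}$ and
$$g_a=\frac12+\frac{F_{\xi^a}-1/2}{6\sqrt r}.$$
These links obey $\sigma$ and take values in $[1/4,3/4]$. They are $1$-Lipschitz when $\sigma$ has order $2$. The gap $\delta=2^{-r}\epsilon/(6\sqrt r)$ satisfies $T\delta^2\le NK/50$. Lemma C.2 gives regret at least $cT\epsilon_\sigma(T/K)$.

**An unsigned singleton or pair.** If $\{i\}$ is unsigned, the parity of $z_i$ obeys $\sigma$. If $\{i,j\}$ is unsigned, then $\mathbf 1\{z_i+z_j\ge m\}$ obeys $\sigma$ after suitable reflections. On grids of side $m$, each has at least $m$ cells with difference $\pm1$. Thus $V_\sigma(1)=\infty$ and $\epsilon_\sigma\equiv1$. The preceding construction gives linear regret in Model S.

**The cost of learning the indices.** Let the contexts be uniform on $e_1,\dots,e_d$, and put $\delta=\frac18\sqrt{d/T}$. For $a=1,2$, let $h_a(u)$ be $u$ or $1-u$, clipped to $[0,1]$, according to the sign $\sigma_{\{a\}}$. Set $g_a(z)=1/2+\delta h_a(z_a)$, and give the remaining arms mean $1/2$.

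For each $\omega\in\{1,2\}^d$, choose column $j$ of $L$ in $\{0,1\}^r$ so that $h_a(L_{aj})=\mathbf 1\{\omega_j=a\}$. These instances belong to both models. Lemma C.2 with $N=d$ and $K'=2$ gives regret at least $\sqrt{dT}/32$.

The larger of the two lower bounds is at least half their sum, which completes the proof. □

### C.3 Proof of Proposition 4.5

Lemma C.1 with $\epsilon=2^r\delta$ gives a $\delta$-shattered set of size $V_\sigma(2^r\delta)\ge c\delta^{-q}$.

Conversely, suppose $n$ points are $\delta$-shattered. Replace their coordinates by ranks, which places them in a grid of side $m=2^J\le2n$. Expand each function by Lemma B.1. Round its coefficients towards zero to multiples of $\epsilon=\delta/\Lambda$.

The error at every point is strictly less than $\delta$. The $2^n$ shattering functions therefore have distinct rounded expansions. Each has at most $\Lambda V_\sigma(\epsilon)$ nonzero coefficients, among at most $(2m)^r$ boxes. Counting positions and values gives
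$$n\le C\Lambda V_\sigma(\delta/\Lambda)\log(2n/\delta).$$
Since $\Lambda\le(2+\log_2n)^r$ and $V_\sigma(\epsilon)\le C\epsilon^{-q}$, it follows that $n\le C\delta^{-q}\log^C(1/\delta)$. □
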